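# Byzantine Workers Can Stop a Method That Clips by Its Own Step: The U-Turn Attack and a One-Scalar Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under client sampling, Byzantine workers occasionally capture a whole round. A recent defense clips every update at a level proportional to the last step. This level also silences the regular workers when the method slows down, so we ask whether Byzantine workers can bring such a method to a halt. They can. Suppose that one round may change the search direction by a fraction $\theta<1$ of its length. For generic $\theta$ and small stepsizes, $\lceil\pi/\arcsin\theta\rceil$ captured rounds stop the method forever at a non-stationary point of any smooth objective, while isolated bursts with one round fewer are harmless. The provable version of the defense avoids this by periodically calling a cohort larger than the entire Byzantine population. We show that one scalar of server memory can replace that cohort. Our method hears one stateless client per round, tolerates any Byzantine fraction below one half, and does not need to know the heterogeneity level. It reaches a neighborhood of optimal order, and the leading term of its complexity matches the lower bound for training without Byzantine workers.

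## 1 Introduction

In large federated systems, the server hears only a few clients in each round. If some clients are Byzantine, meaning that they may send arbitrary messages, then sooner or later they form a majority of the sample. We call such a round *captured*. No aggregation rule can recover the regular workers' average from a captured round, so the server has to limit the damage instead.

Malinovsky et al. (2024) limit it by clipping each update at a level proportional to $\|x^{k+1}-x^k\|$. They use this idea in two ways. Their method Byz-VR-MARINA-PP clips most rounds, but with probability $p$ it calls a cohort so large that it cannot be captured, and it accepts the aggregate unclipped. They also propose a general heuristic that clips *every* round and needs no large cohort. The heuristic performs well in their experiments, and they leave its analysis open.

A level tied to the step has a side effect that seems to have gone unexamined. The step bounds the next correction, and the correction determines the next step. Once the method is slow, even the regular workers can change very little. This leads to two questions. *Can Byzantine workers stop a method that clips by its own step, and how many rounds must they capture to do so? If they can, is the large cohort the only protection?*

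**Our Contributions.** We introduce the *U-turn attack*, in which Byzantine workers reverse the search direction and the regular workers then unwittingly brake the method to a halt. We determine the exact number of captured rounds needed to stop the heuristic (Theorem 3.1). We also show that no fixed tuning makes it convergent, with or without client momentum (Proposition 3.2). We then develop Byz-VR-MARINA-Solo (Algorithm 1), which samples one client in every round, and prove its convergence for smooth non-convex and Polyak–Łojasiewicz objectives (Theorems 5.1 and 5.2). Compared with the bounds for Byz-VR-MARINA-PP, it needs fewer full local gradients by a factor of the order of the number of Byzantine workers, and its neighborhood has no factor $1/p$. The price is an additive logarithmic term, and we prove that such a term is necessary (Proposition 5.3).

### 1.1 Related Work

**Byzantine robustness with partial participation.** Byz-VR-MARINA-PP builds on Byz-VR-MARINA (Gorbunov et al., 2023). Allouah et al. (2024) let the cohort grow logarithmically with the horizon, so that with high probability no round is captured. DeMoA (Otsuka et al., 2026) stores the last momentum of every client and aggregates all stored vectors; see also Dahan and Levy (2024). It needs no full gradients, which is an advantage over our method. However, its guarantee uses one stored vector per client and a first round with full participation, and it degrades with the ratio of population size to cohort size. Our bounds do not depend on the population size. We know of no earlier guarantee that combines one client per round, $O(d)$ memory, unknown heterogeneity and every Byzantine fraction below one half.

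**Adaptive clipping.** The ingredients of our method are known. Clipping around the current estimate is the CenteredClip step of Karimireddy et al. (2021), whose radius is tuned using the variance. Adding a damped correction to a gradient difference is the idea of STORM (Cutkosky and Orabona, 2019). The multiplicative rule that steers a radius toward a quantile comes from the work of Andrew et al. (2021) on differential privacy. Merad and Gaïffas (2024) study corrupted SGD with uncentered clipping at a quantile of the gradient norm, and their analysis takes that quantile as given. What we add is the coupling of a learned radius to the step length, and an analysis in which Byzantine workers attack the radius and the estimate together.

**Premature convergence.** Multiplicative stepsize rules in stochastic approximation can converge to a point that is not a solution (Plakhov and Cruz, 2009). Proposition 3.2(b) is an effect of that kind. The U-turn attack is different, since it needs no noise.

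## 2 Preliminaries

There are $n$ clients. The regular ones form a set $\mathcal G$, and the other $B\le\delta n$ are Byzantine, where $\delta\in(0,1/2)$ is known. We consider the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}f_i(x)\Big\},\qquad f^*:=\inf f>-\infty .$$

Cohorts are sampled uniformly and independently across rounds. Byzantine workers may collude, and they know all functions and the entire past. They do not know future random draws.

**Notation.** We write $\mathrm{clip}_\lambda$ for the Euclidean projection onto the ball of radius $\lambda$ around the origin. We set $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$ and $\chi=1-2\delta$.

**Assumptions.** The following assumptions are used for the new method.

**Assumption 2.1 (Gradient differences).** Given $x$ and $y$, a regular client $i$ can compute a random vector $\widehat\Delta_i(x,y)$. For $i$ uniform on $\mathcal G$,

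$$\mathbb E\,\widehat\Delta_i(x,y)=\nabla f(x)-\nabla f(y),\qquad \mathbb E\|\widehat\Delta_i(x,y)\|^2\le\mathcal L^2\|x-y\|^2 .$$

This implies that $f$ is $\mathcal L$-smooth. It covers minibatching and compression. If all sample losses are $L$-smooth and the difference passes through an unbiased compressor with relative variance $\omega$, one can take $\mathcal L^2=(1+\omega)L^2$.

**Assumption 2.2 (Heterogeneity).** For all $x$, we have $\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 2.3 (PŁ condition, optional).** For some $\mu>0$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

## 3 New Attack: The U-Turn

Let $g_i^k$ be the vector that some underlying method asks client $i$ to send in round $k$, and let $S_k$ be the cohort. The heuristic of Malinovsky et al. (2024) is

$$g^k=g^{k-1}+\mathrm{Agg}\big(\{\mathrm{clip}_{\lambda_k}(g_i^k-g^{k-1})\}_{i\in S_k}\big),\qquad x^{k+1}=x^k-\gamma g^k,\tag{1}$$

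with $\lambda_k=\alpha\|x^k-x^{k-1}\|$ for a tunable $\alpha>0$. Equivalently,

$$\lambda_k=\theta\|g^{k-1}\|,\qquad\theta:=\alpha\gamma .$$

We take Agg to be the geometric median and the cohort size to be odd, which includes a single client. In a captured round, Byzantine workers can then produce any increment of norm at most $\lambda_k$, and no other. Let $p_B>0$ be the probability that a round is captured.

If $\theta\ge1$, one captured round can set $g^k=0$, and the method never moves again. The interesting case is $\theta<1$. We first study the most favorable setting, where all regular clients send $g_i^k=\nabla f(x^k)$. A round that is not captured is then *regular*:

$$g^k=g^{k-1}+\mathrm{clip}_{\theta\|g^{k-1}\|}\big(\nabla f(x^k)-g^{k-1}\big).\tag{2}$$

**Theorem 3.1.** *Let $d\ge2$ and $\theta\in(0,1)$. Assume that $\pi/\arcsin\theta$ is not an integer, and let*

$$N=\lceil\pi/\arcsin\theta\rceil .$$

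*There are $W\in\mathbb N$ and $c>0$, depending only on $\theta$, such that the following holds for every $L$-smooth $f$ that is bounded below, every $\gamma\le c/L$, and $g^0=\nabla f(x^0)\ne0$.*

1. *If every $W$ consecutive rounds contain fewer than $N$ captured ones, then under any attack, for all $K$,*
$$\sum_{k<K}\|\nabla f(x^k)\|^2\le\frac{3(f(x^0)-f^*)}{\gamma}.\tag{3}$$
2. *If rounds $1,\dots,N$ are captured, Byzantine workers can choose their messages in these rounds so that, even if they follow the protocol afterwards, $x^k$ converges and $\|\nabla f(x^k)\|\ge\frac23\|\nabla f(x^0)\|$ for all $k$.*
3. *Under random sampling and any attack, (3) holds for a given $K$ with probability at least $1-KW^Np_B^N$. Conversely, there is an attack under which $x^k$ converges almost surely to a non-stationary point. Its successful attempt begins after at most $Wp_B^{-N}$ rounds in expectation.*

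The mechanism is geometric. A captured round can turn $g$ by the angle $\arcsin\theta$, so $N$ rounds can point it against the gradient. The regular workers then pull $g$ straight back toward $\nabla f$, along a segment through the origin. Each pull is limited to a fraction $\theta$ of the remaining length of $g$, so the origin is never crossed. The gradient changes as the iterates move, and we find the right initial direction by a fixed-point argument.

The heuristic thus behaves like gradient descent for about $p_B^{-N}$ rounds. For $\theta=0.1$ we have $N=32$, so short experiments would not reveal the failure. The attack requires exact knowledge of $f$, which the Byzantine model grants.

The next result covers all parameter values. Its second part needs no attacker at all.

**Proposition 3.2.** *Fix any $\alpha,\gamma>0$.*

*(a) Let $d\ge2$ and $f(x)=\log(1+\exp(x_1))$. Suppose that all vectors $g_i^k$ of regular clients are multiples of $e_1$. Then there is an attack under which $\liminf_k\|\nabla f(x^k)\|>0$ almost surely.*

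*(b) Let $\theta<1$ and $\zeta>0$, and let one client per round send $\nabla f_i(x^k)$. There is a smooth problem satisfying Assumption 2.2, with no Byzantine workers and $g^0=\nabla f(x^0)$, on which $\|\nabla f(x^k)\|=\zeta/8$ for all $k$ with probability at least $2/5$.*

Part (a) applies to SGD with client momentum, initialized at zero, whenever the sample losses depend only on $x_1$. It does not exclude finite-horizon guarantees in which $\theta$ decreases with the horizon.

## 4 New Method: Byz-VR-MARINA-Solo

Byz-VR-MARINA-PP is immune to the U-turn attack because its full-gradient rounds overwrite $g$ without clipping. These rounds must then never be captured, which is why they use at least $B/\delta$ clients. Algorithm 1 clips them too, at a separate radius $r_k$.

---

**Algorithm 1: Byz-VR-MARINA-Solo**

**Input:** $x^0,g^0\in\mathbb R^d$, radius $r_0>0$, stepsize $\gamma$, probability $p\in(0,1]$, constants $\delta$ and $\mathcal L$.

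Set $q=2\delta(1-\delta)$, $a=\chi^3/1100$ and $\beta=a^2\delta$.

**For** $k=0,1,\dots$:

1. Set $x^{k+1}=x^k-\gamma g^k$ and $\lambda_{k+1}=\mathcal L\|x^{k+1}-x^k\|/\sqrt\delta$.
2. Sample $c_k\sim\mathrm{Be}(p)$ and one client $i$.
3. Receive $\Delta^k$ and, if $c_k=1$, also $v^k$. A regular client sends $\Delta^k=\widehat\Delta_i(x^{k+1},x^k)$ and $v^k=\nabla f_i(x^k)$.
4. If $c_k=1$, set $s_k=1$ when $\|v^k-g^k\|>r_k$, and $s_k=0$ otherwise.
5. Update
$$g^{k+1}=g^k+\mathrm{clip}_{\lambda_{k+1}}(\Delta^k)+c_k\,\beta\,\mathrm{clip}_{r_k}(v^k-g^k),$$
$$r_{k+1}=r_k\exp\big(c_k\,a\,(s_k-q)\big)+2\lambda_{k+1}.$$

---

**A radius that the regular workers can reopen.** The multiplicative factor enlarges the radius when more than a fraction $q$ of the replies $v^k$ are clipped. Since $q>\delta$, Byzantine workers alone cannot keep it growing. Since $q<1-\delta$, they cannot keep it small while the regular workers are being clipped. Such a $q$ exists exactly when $\delta<1/2$.

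**The role of the step.** One gradient difference changes the error $g-\nabla f$ by at most $2\lambda_{k+1}$, and the radius is increased by this amount at once. Moving the model therefore never pushes the error further outside the radius. This keeps logarithms out of the leading term of the rate.

## 5 Convergence Results

Let $E_0=\|g^0-\nabla f(x^0)\|$ and

$$V_0=\frac{E_0^2}{\beta}+\frac{16}{a\chi^2}\Big(\frac{\delta r_0^2}{2}+E_0^2\log_+\frac{E_0}{r_0}+\zeta^2\log_+\frac{8\zeta^2}{\delta r_0^2}\Big).$$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let*

$$0<\gamma\le\frac{p\,a^2\chi\sqrt\delta}{20\,\mathcal L}.\tag{4}$$

*Then, under any attack and for all $K\ge1$, Algorithm 1 satisfies*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2(f(x^0)-f^*)}{\gamma K}+\frac{2V_0}{p\chi K}+\frac{164\,\delta\zeta^2}{\chi^3}.$$

If $\zeta=0$, then $\sum_k\mathbb E\|\nabla f(x^k)\|^2<\infty$. Hence $\nabla f(x^k)\to0$ almost surely, and the method cannot be stopped at a non-stationary point. For $\zeta>0$, a neighborhood of order $\delta\zeta^2$ is unavoidable even with full participation (Karimireddy et al., 2022). The theorem also holds if $v^k$ is a stochastic gradient with variance $\sigma^2$, after replacing $\zeta^2$ by $\zeta^2+\sigma^2$.

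The next theorem shows that the initial values $g^0$ and $r_0$ matter only through a logarithm. Let $\ell_0=1+\log_+\big(\zeta/(\sqrt\delta\,r_0)\big)$.

**Theorem 5.2.** *Under the conditions of Theorem 5.1, there is a constant $M$, polynomial in $1/\chi$, such that the following holds for $\widehat x$ chosen uniformly from $x^K,\dots,x^{2K-1}$.*

*(a) Let $\varepsilon>0$ satisfy $\varepsilon^2\ge M\delta\zeta^2$. Use stepsize zero in the first $K$ rounds, and the largest stepsize allowed by (4) afterwards. Then $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon^2$ whenever*

$$K\ge\frac Mp\Big(\frac{\mathcal L(f(x^0)-f^*)}{\sqrt\delta\,\varepsilon^2}+\frac\Lambda\delta\Big),\qquad\Lambda=\log\Big(\frac1\delta+\frac{E_0}{\varepsilon}+\frac{r_0}{\varepsilon}+\frac{\varepsilon}{r_0}\Big).$$

*(b) Let Assumption 2.3 hold, use stepsize $\gamma$ throughout, and let $K\ge\max\{1/(\gamma\mu),\,\ell_0/(p\delta)\}$. Then*

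$$\mathbb E[f(\widehat x)-f^*]\le(1-\rho)^K\Phi_0+\frac{M\delta\zeta^2}{\mu},$$

*where $\rho=\min\{\gamma\mu,\,p\delta/M\}$ and $\Phi_0=f(x^0)-f^*+\frac{2\gamma}{p\chi}(V_0+E_0^3/r_0)$.*

In the comparisons below, $\delta$ is bounded away from $1/2$ and $F_0=f(x^0)-f^*$.

**Comparison with training without Byzantine workers.** With $p=1$, the method reaches the accuracy $\varepsilon^2\asymp\delta\zeta^2$ after

$$O\Big(\frac{\mathcal LF_0\zeta}{\varepsilon^3}+\frac{\zeta^2}{\varepsilon^2}\Lambda\Big)$$

client contacts. Arjevani et al. (2023) prove that $\Omega(\mathcal LF_0\zeta\varepsilon^{-3}+\zeta^2\varepsilon^{-2})$ calls are needed, in high dimension, to an uncorrupted stochastic oracle with variance $\zeta^2$ and mean-squared smoothness $\mathcal L$. The first terms match, and the second terms differ by the factor $\Lambda$.

**Comparison with Byz-VR-MARINA-PP.** The bounds of Malinovsky et al. (2024) require at least on the order of $\sqrt\delta\,\mathcal LF_0/\varepsilon^2$ full-gradient rounds, each with at least $B/\delta$ clients. This amounts to $B\mathcal LF_0/(\sqrt\delta\varepsilon^2)$ full local gradients, which is $B$ times our leading term. Their neighborhood is of order $\delta\zeta^2/p$, while ours is of order $\delta\zeta^2$. In exchange, for the same $p$ we may use up to a factor $O(1/\delta)$ more rounds, and our numerical constants are much larger.

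Their bounds also contain no reference scale such as $r_0$. The last result shows that this feature is exactly what requires many clients.

**Proposition 5.3.** *Let $d=1$ and $x^0=g^0=0$, and let every regular client hold $f(x)=\frac12(x-b)^2$. Fix $\tau\ge0$ and $R>0$ with $R\ge3\tau$. Suppose that a method contacts at most $K\le B$ distinct clients and guarantees*

$$\mathbb E|f'(\widehat x)|^2\le b^2/10+\tau^2$$

*for both $b=0$ and $b=R$, under every attack. Then $\binom BK/\binom nK\le4\tau^2/R^2$.*

For $\tau=0$ this is impossible, so a scale-free guarantee requires contacting more than $B$ clients. For $\tau>0$ it gives

$$K\ge\min\Big\{\frac B2,\ \frac{2\log(R/(2\tau))}{\log(2n/B)}\Big\}.$$

For fixed $\delta$, Theorem 5.1 with $p=1$ and $r_0=\tau$ gives this guarantee after $O(\log(R/\tau))$ rounds. For a large population with a fixed Byzantine fraction, the logarithm is therefore tight.

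## 6 Conclusion and Future Work

A clipping level tied only to the last step limits the damage of one captured round, but it lets a bounded number of them stop the method. A radius that also reacts to how often it clips removes this weakness and makes the large cohort unnecessary.

The sharp count in Theorem 3.1 is proved for identical clients with exact gradients, and its analogue under persistent noise is open. The constants in Algorithm 1 are conservative, and we have not tested the method numerically. It would also be useful to find the optimal dependence on $1-2\delta$ and the speedup available from larger cohorts.

## A Useful Facts

**(F1)** (Li et al., 2021, Lemma 2.) If $f$ is $\mathcal L$-smooth and $x^+=x-\gamma g$, then

$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac{\mathcal L}2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2 .$$

**(F2)** (Cantelli.) If $X$ has mean zero and variance at most $\zeta^2$, then $\mathbb P\{X\ge t\}\le\zeta^2/(\zeta^2+t^2)$ for $t>0$.

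**(F3)** Let $y\ne0$ and $\theta<1$. If $\|y'-y\|\le\theta\|y\|$, then $\angle(y,y')\le\arcsin\theta$. Conversely, if $u$ is a unit vector with $\angle(y,u)\le\arcsin\theta$, then $y'=\langle y,u\rangle u$ is a positive multiple of $u$ and $\|y'-y\|\le\theta\|y\|$.

**(F4)** (Schauder–Tychonoff.) Every continuous map from a countable product of closed Euclidean balls to itself has a fixed point.

**(F5)** A geometric median lies in the convex hull of its inputs. If more than half of the inputs coincide, it equals their common value.

## B Analysis of the U-Turn Attack

Call round $k$ *synchronized* if $g^k=\nabla f(x^k)$. Replacing $f$ by $y\mapsto f(ty)/t^2$ rescales the trajectory and preserves $L$. In the two lemmas below we may therefore assume that the synchronized vector has unit norm. We use the setting of Theorem 3.1.

### B.1 Technical Lemmas

**Lemma B.1.** *There are $W\ge2N$ and $c_1>0$, depending only on $\theta$, with the following property. Let $\gamma L\le c_1$, let round $k$ be synchronized with $g^k\ne0$, and let fewer than $N$ of the next $W$ rounds be captured. Then, for some $J\in(W/2,W]$, round $k+J$ is synchronized, $g^{k+J}\neq0$, and*

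$$\sum_{j<J}\|\nabla f(x^{k+j})\|^2\le\frac3\gamma\big(f(x^k)-f(x^{k+J})\big).$$

*Proof.* Take $k=0$ and $h=g^0$ with $\|h\|=1$. Write the increment of a captured round $j$ as $\theta\|g^{j-1}\|b^j$ with $\|b^j\|\le1$. Define a reference sequence $\bar g^j$, starting at $h$, by the same rules and the same $b^j$, with every gradient replaced by $h$.

*The reference sequence.* Regular rounds move $\bar g$ along the segment toward $h$, which does not increase its angle with $h$. By (F3), this angle never exceeds $\varphi=(N-1)\arcsin\theta<\pi$.

Suppose that $\angle(y,h)\le\varphi$. Every point of the segment $[y,h]$ has norm at most $\max\{\|y\|,1\}$. Projecting onto the bisector shows that its norm is at least $\cos(\varphi/2)\min\{\|y\|,1\}$. A run of regular rounds stays on one such segment, and a captured round multiplies the norm by a factor in $[1-\theta,2]$. Therefore

$$m:=\big((1-\theta)\cos(\varphi/2)\big)^N\le\|\bar g^j\|\le2^N .$$

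Each regular round either reaches $h$ or moves at least $\theta m$ toward it. Hence $\bar g^j\ne h$ for at most $W_0=N\big(1+\lceil2^{N+1}/(\theta m)\rceil\big)$ indices $j\le W$. Set $W=2^{N+5}W_0$.

*The true sequence.* Both update rules are 3-Lipschitz in $g$, and (2) is 1-Lipschitz in the gradient. Put $\xi=\gamma LW2^{N+1}$ and choose $c_1$ so that $3^W\xi\le\theta/8$. Induction on $j\le W$ gives

$$\|\nabla f(x^j)-h\|\le\xi,\qquad\|g^j-\bar g^j\|\le\tfrac12(3^j-1)\xi\le\theta/8,\qquad\|g^j\|\le2^{N+1}.$$

Since $W/2>W_0+N$, there is a regular round $J\in(W/2,W]$ with $\bar g^{J-1}=h$. In this round

$$\|\nabla f(x^J)-g^{J-1}\|\le\theta/4\le\theta\|g^{J-1}\|.$$

No clipping occurs, so $g^J=\nabla f(x^J)\ne0$.

*Descent.* We have $x^J=x^0-\gamma J\tilde h$, where $\tilde h$ is the average of $g^0,\dots,g^{J-1}$ and

$$\|\tilde h-h\|\le\frac18+\frac{2^{N+1}W_0}{J}\le\frac14 .$$

Smoothness and $\gamma LJ\le1/8$ give

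$$f(x^J)\le f(x^0)-\tfrac34\gamma J+\tfrac{25}{32}L\gamma^2J^2\le f(x^0)-\tfrac12\gamma J .$$

Finally, $\sum_{j<J}\|\nabla f(x^j)\|^2\le(9/8)^2J\le3J/2$. ∎

**Lemma B.2.** *There is $c_2>0$, depending only on $\theta$, such that part 2 of Theorem 3.1 holds whenever $\gamma L\le c_2$.*

*Proof.* Let $h=g^0$ with $\|h\|=1$, and let $h'\perp h$ be a unit vector. Put

$$\epsilon=\min\{\arcsin\theta-\pi/N,\ 1/3\}>0,\qquad c_2=\frac{\sin\epsilon}{N+4/\theta}.$$

Let $\mathcal K$ be the convex cone of nonzero vectors whose angle with $-h$ is at most $\epsilon$. Let $\Sigma$ be the set of its unit vectors. Then $\Sigma$ is homeomorphic to a closed ball, and any two of its elements have inner product at least $\cos(2/3)\ge3/4$.

*The turn.* For $1\le j<N$, the attackers produce

$$g^j=\cos^j(\pi/N)\big(\cos(j\pi/N)\,h+\sin(j\pi/N)\,h'\big).$$

In round $N$ they can produce $g^N=\langle g^{N-1},u\rangle u$ for any $u\in\Sigma$. All these moves are allowed by (F3). It remains to choose $u$ so that the regular rounds never leave $\mathcal K$.

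*Candidate trajectories.* Take any sequence $\mathbf u=(u^j)_{j\ge N}$ in $\Sigma$. Set $t_N=\langle g^{N-1},u^N\rangle\in(0,1]$ and, for $j\ge N$,

$$x^{j+1}=x^j-\gamma t_ju^j,\qquad w^j=\frac{t_ju^j-\nabla f(x^{j+1})}{\|t_ju^j-\nabla f(x^{j+1})\|},\qquad t_{j+1}=t_j\|u^j-\theta w^j\| .$$

We claim that $0<t_j\le(1-\theta/4)^{j-N}$. If this holds up to index $j$, then $\|x^{j+1}-x^0\|\le\gamma(N+4/\theta)$, and so

$$\|\nabla f(x^{j+1})-h\|\le\sin\epsilon .\tag{5}$$

Thus $-\nabla f(x^{j+1})\in\mathcal K$. By convexity of the cone, $w^j$ is well defined and lies in $\Sigma$. Consequently

$$0<\|u^j-\theta w^j\|^2\le1-\tfrac32\theta+\theta^2\le1-\theta/2,$$

which proves the claim for $j+1$.

*The fixed point.* Define $T(\mathbf u)^j=\sigma_ju^{j+1}+\theta w^j$, where $\sigma_j$ is the unique positive number that makes this a unit vector. It exists because $\theta<1$. By convexity of $\mathcal K$, we have $T(\mathbf u)^j\in\Sigma$. Each coordinate of $T$ depends continuously on finitely many coordinates of $\mathbf u$, so (F4) provides a fixed point.

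At the fixed point, $u^j-\theta w^j=\sigma_ju^{j+1}$. The vectors $g^j=t_ju^j$ therefore satisfy

$$g^{j+1}=g^j-\theta\|g^j\|w^j .$$

Since $\langle g^j,\nabla f(x^{j+1})\rangle\le0$, we have $\|\nabla f(x^{j+1})-g^j\|\ge\|g^j\|$. Clipping is active, and this recursion is exactly (2).

The steps are summable, so $x^j$ converges. Bound (5) also holds during the turn, and it gives $\|\nabla f(x^j)\|\ge1-\sin\epsilon\ge2/3$ for all $j$. ∎

### B.2 Main Results

*Proof of Theorem 3.1.* Let $c=\min\{c_1,c_2\}$. Part 1 follows by applying Lemma B.1 repeatedly and telescoping. Part 2 is Lemma B.2.

For part 3, the probability that some $W$ consecutive rounds among the first $K$ contain $N$ captured ones is at most $K\binom WNp_B^N$. Outside this event, extend the run by regular rounds and apply part 1.

For the converse, the attackers start the attack of Lemma B.2 from a synchronized round $k$. If one of the next $N$ rounds is not captured, they abandon the attempt and follow the protocol, so that all subsequent rounds obey (2). They start again at the first synchronized round with index at least $k+N$. By Lemma B.1, its index is at most $k+W$ and the gradient there is nonzero. Conditionally on the past, each attempt succeeds with probability $p_B^N$. ∎

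*Proof of Proposition 3.2.* (a) If $\theta\ge1$, the first captured round sets $g=0$. The method then stays at one point, and $f$ has no stationary points. The same conclusion holds if $g^0=0$.

Otherwise $g^k$ is never zero. In each captured round the attackers turn it as far toward $-e_1$ as (F3) permits. Almost surely there is a run of $\lceil\pi/\arcsin\theta\rceil$ captured rounds, so $g$ eventually becomes a positive multiple of $-e_1$. From then on the attackers send zero increments. By (F5), every later increment is a multiple of $e_1$ of norm at most $\theta\|g\|<\|g\|$, so $g$ keeps its direction. Hence $x_1^k$ increases, and so does $\|\nabla f(x^k)\|$.

(b) Let $d=1$ and $x^0=0$. Let $f$ be smooth and bounded below, with $f'=\zeta/8$ on $[-D,\infty)$. Half of the clients hold $f(x)+\zeta x$, and the other half hold $f(x)-\zeta x$.

While $0<g<\zeta/4$ and $x\ge-D$, every message is clipped. During that time $g^k=\zeta Y_k/8$, where $Y_k$ is a product of $k$ independent factors $1\pm\theta$ with equally likely signs. Since $Y_k$ is a nonnegative martingale, $\mathbb P\{\sup_kY_k\ge2\}\le1/2$. Moreover, $k^{-1}\log Y_k\to\frac12\log(1-\theta^2)<0$, so $\sum_kY_k<\infty$ almost surely. Choose $D$ so that $\gamma\zeta\sum_kY_k/8\le D$ with probability at least $9/10$. With probability at least $2/5$, both conditions then hold forever. ∎

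## C Analysis of Byz-VR-MARINA-Solo

Fix a round $k$, and let $\mathbb E_k$ denote expectation given the past. The quantities

$$e=g^k-\nabla f(x^k),\qquad E=\|e\|,\qquad r=r_k,\qquad\lambda=\lambda_{k+1}$$

are determined by the past. A plus sign marks values in the next round. We have $e^+=e+c_k\beta w+\eta$, where

$$w=\mathrm{clip}_r(v^k-g^k),\qquad\eta=\mathrm{clip}_\lambda(\Delta^k)-\big(\nabla f(x^{k+1})-\nabla f(x^k)\big).$$

Using an auxiliary coin, we may declare the round *good* with probability exactly $1-\delta$, independently of $c_k$, so that the client of a good round is uniform on $\mathcal G$. In a good round $v^k-g^k=\xi-e$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\zeta^2$.

Let $\mathbb E'$ denote $\mathbb E_k$ conditioned on $c_k=1$. Define

$$P=\mathbb P\{\|\xi-e\|>r\},\qquad\bar s=\mathbb E's_k,$$

$$\mathcal R=\delta^2(r-E)_+^2+(E-r)_+^2+\bar s\zeta^2,\qquad\mathcal S=\mathcal R+E^2 .$$

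The three terms of $\mathcal R$ measure the harm from a radius that is too large, from a radius that is too small, and from clipping regular clients.

### C.1 Technical Lemmas

**Lemma C.1.** *The following inequalities hold:*

$$\|\eta\|\le2\lambda,\qquad\|\mathbb E_k\eta\|\le3\delta\lambda,\qquad\mathbb E_k\|\eta\|^2\le5\delta\lambda^2,\tag{6}$$

$$(1-\delta)P\le\bar s\le\delta+P,\qquad Pr^2\le E^2+\zeta^2,\qquad\delta^2r^2\le2\mathcal S,\tag{7}$$

$$P\,(r-E)_+^2\le\zeta^2,\qquad(1-P)(E-r)_+^2\le P\zeta^2 .\tag{8}$$

*Proof.* The true gradient difference has norm at most $\sqrt\delta\lambda\le\lambda$, which gives the first bound in (6). In a good round, $\mathbb E\|\Delta^k\|^2\le\delta\lambda^2$. The clipping bias is thus at most $\mathbb E(\|\Delta^k\|-\lambda)_+\le\delta\lambda$. Clipping is nonexpansive and fixes the true difference, so $\mathbb E\|\eta\|^2\le\delta\lambda^2$ in a good round. The other rounds contribute at most $2\delta\lambda$ to the bias and $4\delta\lambda^2$ to the second moment.

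The bounds in (7) follow from the definition of a good round, Markov's inequality, and $\delta r\le\delta(r-E)_++E$.

If $r>E$, clipping requires $\|\xi\|>r-E$, and Markov's inequality gives the first bound in (8). If $r<E$, the absence of clipping requires $\langle\xi,e/E\rangle\ge E-r$, and (F2) gives the second. ∎

**Lemma C.2.** *We have*

$$\frac{\mathbb E_k\|e^+\|^2-E^2}{\beta}\le p\Big(-\chi E^2+\frac{7\mathcal R}{\chi}+\delta\zeta^2\Big)+\frac{46\lambda^2}{pa^4\chi}.$$

*Proof.* In a good round, $w$ differs from $\xi-e$ only when clipping occurs, and then by at most $\|\xi\|+(E-r)_+$. By Cauchy–Schwarz, the mean of $w$ in a good round is within $\zeta\sqrt P+(E-r)_+$ of $-e$. In any other round, $\langle w,e\rangle\le rE\le E^2+E(r-E)_+$. Therefore

$$\mathbb E'\langle w,e\rangle\le-\chi E^2+E\big(\zeta\sqrt{\bar s}+(E-r)_++\delta(r-E)_+\big)\le-\chi E^2+E\sqrt{3\mathcal R}\le-\frac{3\chi}4E^2+\frac{3\mathcal R}\chi .$$

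Also $\mathbb E'\|w\|^2\le E^2+\zeta^2+\delta r^2$. By (7),

$$2\beta\,\mathbb E'\|w\|^2\le2a^2(3\mathcal S+\delta\zeta^2)\le\frac\chi4\mathcal S+\delta\zeta^2 .$$

Expanding the square and using (6), we get

$$\frac{\mathbb E_k\|e^+\|^2-E^2}{\beta}\le2p\,\mathbb E'\langle w,e\rangle+2p\beta\,\mathbb E'\|w\|^2+\frac{6\lambda E+10\lambda^2}{a^2}.$$

It remains to insert the two previous bounds and $6\lambda E/a^2\le p\chi E^2/4+36\lambda^2/(pa^4\chi)$. ∎

To pay for $\mathcal R$, we introduce the potential $\Psi=\delta\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1(r,E)=\int_0^r\frac{(u-E)_+^2}{u}\,du,\qquad\Psi_2(r,E)=\int_r^\infty\frac{(E-u)_+^2}{u}\,du,\qquad\Psi_3(r)=\zeta^2\log\frac{8\zeta^2}{\delta r^2},$$

and $\Psi_3=0$ if $\zeta=0$. Direct differentiation gives

$$0\le\partial_r\Psi_1\le r,\qquad|\partial_E\Psi_1|\le2r,\qquad0\le\partial_E\Psi_2\le E^2/r,\tag{9}$$

$$\psi:=r\,\partial_r\Psi=\delta(r-E)_+^2-(E-r)_+^2-2\zeta^2 .$$

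We split each round into three moves:

$$(r,E)\to(r',E)\to(r',E')\to(r^+,E^+),$$

where $r'=r\exp(c_ka(s_k-q))$ and $E'=\|e+c_k\beta w\|$. The first two moves occur only when $c_k=1$. They and the third move satisfy

$$r/2\le r'\le2r,\qquad|E'-E|\le\beta r,\qquad r^+=r'+2\lambda,\qquad|E^+-E'|\le2\lambda .$$

We will also use the following consequence of (7):

$$2\beta(E+\beta r)^2\le a^2(2E^2+2\delta^2r^2)\le6a^2\mathcal S .\tag{10}$$

**Lemma C.3.** *We have*

$$\mathbb E_k\Psi^+-\Psi\le pa\Big(-\frac\chi2\mathcal R+5\delta\zeta^2\Big)+pa^2\big(34\,\mathcal S+4\delta\zeta^2\big)+\frac{78\lambda^2}{pa^2}.$$

*Proof. First move.* Since $q=2\delta(1-\delta)$, (7) implies

$$(1-\delta)\big(\chi-(1-P)\big)\le\bar s-q\le P-\chi\delta .\tag{11}$$

Combining this with (8) and $q\le2\delta$, we obtain

$$\begin{aligned}
(\bar s-q)\,\delta(r-E)_+^2&\le-\chi\delta^2(r-E)_+^2+\delta\zeta^2,\\
-(\bar s-q)(E-r)_+^2&\le-\tfrac\chi2(E-r)_+^2+\bar s\zeta^2,\\
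-2(\bar s-q)\zeta^2&\le-2\bar s\zeta^2+4\delta\zeta^2 .
\end{aligned}$$

Their sum gives $(\bar s-q)\psi\le-\frac\chi2\mathcal R+5\delta\zeta^2$.

At any $u\le2r$, the second derivative of $\Psi$ with respect to $\log u$ is

$$2u\big(\delta(u-E)_++(E-u)_+\big)\le8\delta r^2+E^2/2 .$$

Since $q^2\le\delta$, (7) gives $\mathbb E'(s_k-q)^2r^2\le(\bar s+\delta)r^2\le2\delta r^2+E^2+\zeta^2$. Taylor's formula in $\log r$ now yields

$$\mathbb E'\Psi(r',E)-\Psi(r,E)\le a\Big(-\frac\chi2\mathcal R+5\delta\zeta^2\Big)+a^2\big(19\,\mathcal S+4\delta\zeta^2\big).$$

*Second move.* By (9), (7) and (10), $\Psi$ increases by at most

$$\beta r\Big(4\delta r+\frac{2(E+\beta r)^2}{r}\Big)\le14a^2\mathcal S .$$

*Third move.* The function $\Psi_2$ is nondecreasing in $E$, and for $h\ge0$,

$$\Psi_2(r+h,E+h)=\int_r^\infty\frac{(E-u)_+^2}{u+h}\,du\le\Psi_2(r,E).$$

Taking $h=2\lambda$ shows that $\Psi_2$ does not increase. Neither does $\Psi_3$. By (9), $\delta\Psi_1$ increases by at most

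$$6\delta\lambda r^+\le12\delta\lambda(r+\lambda)\le pa^2\mathcal S+\frac{78\lambda^2}{pa^2}.$$

We add the three bounds, weighting the first two by $p$. ∎

**Lemma C.4.** *Let $\mathcal V=E^2/\beta+16\Psi/(a\chi^2)$. Then $\mathcal V\ge0$, its initial value is at most $V_0$, and*

$$\mathbb E_k\mathcal V^+\le\mathcal V-\frac{p\chi}2\mathcal S+\frac{82\,p\delta\zeta^2}{\chi^2}+\frac{48\lambda^2}{pa^4\chi}.$$

*Proof.* Add $16/(a\chi^2)$ times Lemma C.3 to Lemma C.2. Our choice of $a$ gives $16\cdot34\,a/\chi^2\le\chi/2$. The terms in $E^2$ and $\mathcal R$ are thus at most

$$p\Big(-\chi E^2-\frac{\mathcal R}\chi+\frac\chi2\mathcal S\Big)\le-\frac{p\chi}2\mathcal S .$$

The other coefficients follow from $1+16(5+4a)\le82$ and $46+1248\,a/\chi\le48$.

Since $(u-E)^2/u\ge u/4$ for $u\ge2E$, we have $\Psi_1\ge r^2/8-E^2/2$. Since $\log t\ge-1/t$, we have $\Psi_3\ge-\delta r^2/8$. Hence $\Psi\ge-\delta E^2/2$, which implies $\mathcal V\ge0$. The initial bound follows from $\Psi_1\le r^2/2$ and $\Psi_2\le E^2\log_+(E/r)$. ∎

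The last lemma is needed only for Theorem 5.2. In it and in the proof of that theorem, $O(\cdot)$ and $\Omega(\cdot)$ hide factors polynomial in $1/\chi$. Define

$$Z=\zeta\sqrt{2/\chi},\qquad H(r,E)=\frac{(E-Z-r)_+^3}{r},\qquad\mathcal U=\mathcal V+H,\qquad\ell(r)=1+\log_+\frac{\zeta}{\sqrt\delta\,r}.$$

**Lemma C.5.** *There is $\nu=\Omega(p\delta)$, with $\nu<1$, such that for every $\rho\in(0,\nu]$,*

$$\mathbb E_k\mathcal U^+\le(1-\rho)\,\mathcal U-\frac{p\chi}4E^2+O\big(p\delta\zeta^2+\rho\zeta^2\ell(r)\big)+\frac{48\lambda^2}{pa^4\chi}.$$

*Proof.* We follow $H$ through the same three moves. Put $F=E-Z$ and $y=(F-u)_+$. The first two derivatives of $H(u,E)$ with respect to $\log u$ are

$$-3y^2-\frac{y^3}u\qquad\text{and}\qquad6uy+3y^2+\frac{y^3}u .$$

We have $6uy+3y^2\le3E^2$. For $u\ge r/2$, the term $y^3/u$ is at most $7H(r,E)$ if $F\ge2r$, and at most $3E^2$ otherwise.

If $H=0$, the first derivative at $r$ vanishes. If $H>0$, then $E-r>Z$, so (8) gives $1-P\le\chi/2$ and (11) gives $\bar s-q\ge\chi/4$. In both cases,

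$$\mathbb E'H(r',E)-H\le-\frac{a\chi}4H+\frac{a^2}2(7H+6E^2)\le-\frac{a\chi}5H+3a^2E^2 .$$

Since $\partial_EH\le3E^2/r$, the second move adds at most $6\beta(E+\beta r)^2\le18a^2\mathcal S$, by (10). The third move does not increase $H$. Together with Lemma C.4 and $21a^2\le\chi/8$, this gives

$$\mathbb E_k\mathcal U^+\le\mathcal U-\frac{p\chi}4E^2-p\Big(\frac\chi8\mathcal S+\frac{a\chi}5H\Big)+O(p\delta\zeta^2)+\frac{48\lambda^2}{pa^4\chi}.$$

It remains to bound $\mathcal U$. Considering the cases $E\ge4\max\{Z,r\}$, $E<4r$ and $E<4Z$, we find

$$\Psi_2\le E^2\log_+(E/r)\le8H+2E^2+16Z^2\log_+(4Z/r).$$

Also $\delta\Psi_1\le\mathcal S/\delta$. Hence $\mathcal U=O(\mathcal S/\delta+H+\zeta^2\ell(r))$. For a suitable $\nu=\Omega(p\delta)$ and every $\rho\le\nu$, it follows that

$$\rho\,\mathcal U\le p\Big(\frac\chi8\mathcal S+\frac{a\chi}5H\Big)+O\big(\rho\zeta^2\ell(r)\big).\qquad∎$$

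### C.2 Main Results

*Proof of Theorem 5.1.* Let $\Phi^k=f(x^k)-f^*+\frac{\gamma}{p\chi}\mathcal V^k\ge0$. We combine (F1), Lemma C.4 and $\mathcal S\ge E^2$:

$$\mathbb E_k\Phi^{k+1}\le\Phi^k-\frac\gamma2\|\nabla f(x^k)\|^2+\frac{82\gamma\delta\zeta^2}{\chi^3}-\Big(\frac1{2\gamma}-\frac{\mathcal L}2-\frac{48\gamma\mathcal L^2}{p^2a^4\chi^2\delta}\Big)\|x^{k+1}-x^k\|^2 .$$

By (4), the last bracket is nonnegative, even with $96$ in place of $48$. Summing over $K$ rounds from any round $k_0$, we obtain

$$\frac1K\sum_{k=k_0}^{k_0+K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2\,\mathbb E\Phi^{k_0}}{\gamma K}+\frac{164\,\delta\zeta^2}{\chi^3}.\tag{12}$$

The theorem is the case $k_0=0$. ∎

*Proof of Theorem 5.2.* In round $k$, $\log r$ decreases by at most $c_kaq$. Therefore $\mathbb E\,\ell(r_k)\le\ell_0+p\delta k$. Also $\mathcal U^0\le V_0+E_0^3/r_0$.

(a) During the first $K$ rounds, $\lambda=0$ and $x^k=x^0$. Unrolling Lemma C.5 with $\rho=\nu$ gives

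$$\mathbb E\mathcal V^K\le\mathbb E\,\mathcal U^K\le(1-\nu)^K\mathcal U^0+O\big(\zeta^2(\ell_0+p\delta K)\big).$$

Since $\delta\zeta^2\le\varepsilon^2$, the definition of $\Lambda$ implies $\ell_0=O(\Lambda)$ and $\mathcal U^0=O(\varepsilon^2\exp(4\Lambda))$. For $M$ large enough, $(1-\nu)^K\le\exp(-4\Lambda)$. Applying (12) with $k_0=K$ and using $pK\ge\Lambda/\delta$, we get

$$\mathbb E\|\nabla f(\widehat x)\|^2\le\frac{2(f(x^0)-f^*)}{\gamma K}+O\Big(\frac{\varepsilon^2}{pK}+\delta\zeta^2\Big).$$

Each term is $O(\varepsilon^2/M)$, so the claim holds for $M$ large enough.

(b) Take $M$ large enough that $\rho\le\nu$, and let $\widetilde\Phi^k=f(x^k)-f^*+\frac{2\gamma}{p\chi}\mathcal U^k\ge\Phi^k$. Combine (F1), Assumption 2.3 and Lemma C.5. The terms in $E^2$ cancel, and (4) again removes the terms in $\|x^{k+1}-x^k\|^2$. For $k<K$ this gives

$$\mathbb E\widetilde\Phi^{k+1}\le(1-\rho)\,\mathbb E\widetilde\Phi^k+\frac\gamma p\,O\big(p\delta\zeta^2+\rho\zeta^2(\ell_0+p\delta K)\big).$$

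Since $\ell_0\le p\delta K$, unrolling yields $\mathbb E\Phi^K\le(1-\rho)^K\Phi_0+O(\gamma K\delta\zeta^2)$. By (12) with $k_0=K$ and Assumption 2.3,

$$\mathbb E[f(\widehat x)-f^*]\le\frac{(1-\rho)^K\Phi_0}{\gamma\mu K}+O\Big(\frac{\delta\zeta^2}\mu\Big).$$

The claim follows because $\gamma\mu K\ge1$. ∎

*Proof of Proposition 5.3.* First run the method with $b=R$ and all clients following the protocol, and call the output $X$. The guarantee and $\tau\le R/3$ give

$$\sqrt{\mathbb EX^2}\ge R-\sqrt{R^2/10+\tau^2}\ge R/2 .$$

Now take $b=0$. Choose the Byzantine set uniformly among sets of size $B$, and let its members answer as if $b=R$. Use the same random coins in both runs. If every client contacted in the first run belongs to the Byzantine set, the two runs coincide. Conditionally on the first run, this event has probability at least $\binom BK/\binom nK$. The guarantee for $b=0$ therefore implies

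$$\tau^2\ge\frac{\binom BK}{\binom nK}\,\mathbb EX^2\ge\frac{\binom BK}{\binom nK}\cdot\frac{R^2}4 .$$

The logarithmic bound stated after the proposition follows from $\binom BK/\binom nK\ge(B/(2n))^K$ for $K\le B/2$. ∎
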